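# Dynamic Regression Discontinuity without Common Outcome Trends: A Cycle-Matching Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ruggieri (2023) identifies long-run direct effects in dynamic regression discontinuity designs by assuming that outcome trends at the cutoff are unrelated to later treatment. I construct an estimand that equals the same effect under those assumptions and remains exact, in a short panel, when trends depend arbitrarily on an unobserved type. In the second case it suffices that each type's treatments follow its own time-homogeneous Markov chain and that the growth of the treatment *effect* be common across types. With unrestricted effects, the method identifies a convex average of them, and it recovers the unweighted average as the treatment record lengthens. The argument compares units on opposite sides of the cutoff that go through the same treatment cycles from different starting points. For horizon $\tau$ and a chain of order $k$, observing $\tau+k+1$ later rounds is necessary and sufficient. Exact identification extends to settings in which assignment responds to past outcomes.

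## 1 Introduction

Many threshold rules are applied to the same units repeatedly. A school district whose referendum narrowly fails can hold another one. The jump in a later outcome at the first cutoff then mixes the effect of the first treatment with the effects of the treatments it triggers or prevents. Since Cellini, Ferreira and Rothstein (2010), the usual target in such a regression discontinuity (RD) design has been the Average Direct Treatment Effect (ADTE), the effect of the first treatment when all later ones are withheld.

The relevant outcome is observed only for units that happen to receive no further treatment, and these units are selected differently on the two sides of the cutoff. Ruggieri (2023, Proposition 6) resolves the problem with a local common trends assumption. That assumption generally fails when a persistent characteristic drives both later treatment and outcome growth.

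This paper shows that the treatment record can remove such confounding exactly. Suppose that each unit has its own unknown probabilities of moving between treatment states. For any given unit, the continuation $1\to0\to0\to1$ is then exactly as likely as $0\to0\to1\to0$, because both consist of the same three transitions. The discontinuity randomizes the starting point. Units that follow the first path just above the cutoff therefore have the same distribution of unobserved types as units that follow the second just below it. Neither group is treated in the second period.

I develop this observation into three results.

1. A single estimand equals the ADTE under Ruggieri's assumptions. It also equals the ADTE when assignment is stable over time and only the growth of the effect is common across types (Proposition 1). The researcher need not know which case holds.
2. In the second case, $\tau+k+1$ later rounds are necessary and sufficient. Neither of the two restrictions can simply be dropped in a finite panel (Proposition 2).
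3. A longer but finite record gives exact identification even when assignment responds to past outcomes in a type-specific way (Proposition 3).

The paper relates to two strands of work. The first studies dynamic RD designs. To my knowledge, existing point identification results for the ADTE rest on homogeneous effects (Cellini et al. 2010), on mean versions of that restriction or selection on observables (Hsu and Shen 2024), or on common trends (Ruggieri 2023). Section 3.2 gives an example in which all of these fail and the proposed estimand is exact. Ghosh and Wager (2025) avoid such restrictions by studying a different parameter, the effect of a marginal change in the threshold.

The second strand uses assignment histories to control for unobserved heterogeneity. I take from Arkhangelsky and Imbens (2022) the idea of seeking weights that are valid under either an outcome model or an assignment model. One of their examples is a heterogeneous Markov chain, although their framework excludes dynamic effects. Blackwell and Yamauchi (2021) weight by the inverse of a unit's own estimated treatment propensity. They allow feedback and let the number of periods grow in proportion to the number of units. The exchangeability of a chain's excursions is classical (Diaconis and Freedman 1980), as is its link with Euler circuits (Zaman 1984) and the elimination of fixed effects by reordering sequences (Chamberlain 1985). The usual sufficient statistic for a chain includes its initial state, so conditioning on it never compares units with different first treatments. The new step here is an exact comparison across initial states.

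Section 2 sets out the problem. Sections 3 and 4 present the argument, first with four periods and then in general. Sections 5 and 6 treat necessity and feedback, Section 7 covers estimation, and Section 8 concludes. Proofs come last.

## 2 Background

Periods are $t=1,\dots,\bar t$, with $\bar t\le\infty$. The first treatment is $D_1=\mathbb I[R_1\ge c]$, and potential outcomes $Y_t(d_1,d_2,\dots)$ are indexed by the whole treatment path (Robins 1986). Let $D_t(d)$ be the treatment a unit would receive in period $t$ if $D_1$ were set to $d$. Write $Y_t^*(d)=Y_t(d,D_2(d),D_3(d),\dots)$ for the outcome that would follow, and $Y_t(d,0)$ for the outcome with all later treatments withheld. Outcomes are integrable, and $\mathbb E_c,\mathbb P_c$ condition on $R_1=c$. The target is

$$\mathrm{ADTE}_\tau=\mathbb E_c[Y_{1+\tau}(1,0)-Y_{1+\tau}(0,0)].$$

Fix $\tau\ge1$. Let $\Delta=Y_{1+\tau}-Y_1$ and $\Delta(d)=Y_{1+\tau}(d,0)-Y_1(d,0)$. For an observed variable $Z$, let $\mu_+[Z]$ and $\mu_-[Z]$ be the right and left limits of $\mathbb E[Z\mid R_1=r]$ at $c$.

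In each period the researcher observes a *state* $X_t$, which lies in a finite set and determines $D_t$. Its potential value is $X_t(d)$. States are recorded for $L$ rounds after the first, with $\tau\le L<\bar t$. The potential *record* is $S(d)=(X_1(d),\dots,X_{L+1}(d))$, and $S=S(D_1)$ is observed. A record is *quiet* if it shows no treatment in periods $2,\dots,1+\tau$. Except in Section 6, $X_1(d)=x_d$ is a known state, which may require conditioning on the history before period 1.

In the leading example, the *order-$k$ design*, $X_t=(D_{t-k+1},\dots,D_t)$ with $D_t=0$ for $t\le0$. Then $x_0=(0,\dots,0)$, $x_1=(0,\dots,0,1)$, and the record is just the treatment path.

**Assumption 1 (Continuity at the Cutoff).** For each $d$, each record $s$ and $t\in\{1,1+\tau\}$, the functions $\mathbb P(S(d)=s\mid R_1=r)$ and $\mathbb E[Y_t^*(d)\mathbb I[S(d)=s]\mid R_1=r]$ are continuous at $r=c$.

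**Assumption 2 (Local No Anticipation).** For each $d$, the equality
$$\mathbb E_c\big[(Y_t^*(d)-Y_t(d,0))\,\mathbb I[S(d)=s]\big]=0$$
holds for $t=1$ and every $s$, and for $t=1+\tau$ and every quiet $s$.

In the order-$k$ design these follow from Ruggieri's Assumptions 4 and 5. Assumption 6 of that paper, local common trends, makes $\mathbb E_c[\Delta(d)\mid S(d)]$ constant for each $d$. Its Proposition 6 states that, if the all-zero continuation also has positive probability on both sides, then $\mathrm{ADTE}_\tau$ equals

$$\theta[w]=\mu_+[Y_1]-\mu_-[Y_1]+\frac{\mu_+[w\Delta]}{\mu_+[w]}-\frac{\mu_-[w\Delta]}{\mu_-[w]}\tag{1}$$

with $w=\mathbb I[S\text{ is quiet}]$. I keep the form of (1) and change the weight.

## 3 A Four-Period Regression Discontinuity Design

### 3.1 Two Paths with the Same Composition

Take $k=\tau=1$ and $L=3$. Let $U$ be an unobserved type of any dimension. Given $U$ and the past, a unit is treated after an untreated period with probability $p(U)$, and untreated after a treated period with probability $q(U)$. Suppose that both lie in $(0,1)$ and that $\mathbb E_c[\Delta(d)\mid U,S(d)]=m_d(U)$.

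The weight $\mathbb I[D_2=0]$ samples types in proportion to $q(U)$ on the right and $1-p(U)$ on the left. Differences in untreated trends $m_0(U)$ therefore enter (1). By contrast,

$$\mathbb P_c\big(S(1)=(1,0,0,1)\mid U\big)=q(1-p)p=\mathbb P_c\big(S(0)=(0,0,1,0)\mid U\big).$$

If $w$ is the indicator of these two paths, the last two terms of (1) combine to

$$\frac{\mathbb E_c[pq(1-p)\,(m_1-m_0)]}{\mathbb E_c[pq(1-p)]}.$$

The untreated trend has cancelled. What remains is $m_1-m_0$, the growth of the treatment effect between periods 1 and 2.

### 3.2 Relation to Earlier Identification Results

Let two types be equally likely, with $(p,q)=(1/2,3/4)$ for type A and $(3/4,3/4)$ for type B. Let $Y_1=0$ and $Y_2(d_1,d_2)=\lambda\,\mathbb I[U=\mathrm B]+d_2$, with $\lambda\ne0$ and no covariates. The true $\mathrm{ADTE}_1$ is zero.

Among units with $D_2=0$, type B has share $1/2$ on the right and $1/3$ on the left. Ruggieri's estimand is thus $\lambda/6$, which can be arbitrarily large. The mean independence condition of Hsu and Shen (2024) fails because $Y_2(0,0)$ is correlated with the second assignment. The recursive formula of Cellini et al. (2010) reduces to the jump in $Y_2$, which is $-3/8$. On the two matched paths, type B has share $3/7$ on both sides, and (1) is zero.

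## 4 Generalization to Multiple Leads

### 4.1 Model Setup

**Assumption 3 (Type-Specific Trends).** There are a latent variable $U$ and integrable functions $m_0,m_1$ such that $\mathbb E_c[\Delta(d)-m_d(U)\mid S(d)]=0$ for $d=0,1$.

Local common trends is the case of constant $m_0$ and $m_1$. More generally, Assumption 3 holds with $m_d(U)=\mathbb E_c[\Delta(d)\mid U]$ whenever trends are common within each type. Define the effect growth $g=m_1-m_0$.

**Assumption 4 (Stable Assignment).** Under $\mathbb P_c$ and given $U$, the process $X_t(d)$ is a time-homogeneous Markov chain started at $x_d$. Its transition matrix $K_U$ is the same for $d=0$ and $d=1$.

The distribution of $U$ and the map $U\mapsto K_U$ are unrestricted.

### 4.2 Cycle Weights

Cut a record at its alternating arrivals at $x_0$ and $x_1$. An *outward passage* $\alpha$ lists the states that follow $x_1$, up to and including the first arrival at $x_0$. A *return passage* $\beta$ lists the states that follow $x_0$, up to and including the first arrival at $x_1$. After its initial state, a record reads

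$$\alpha_1\beta_1\alpha_2\beta_2\cdots\quad\text{if }D_1=1,\qquad\qquad \beta_1\alpha_1\beta_2\alpha_2\cdots\quad\text{if }D_1=0.$$

On either side, call the pair $\gamma_j=(\alpha_j,\beta_j)$ a *cycle*. Let $N$ be the number of cycles completed within the record.

Set $Q_1(\gamma)=1$ if $\alpha\beta$ begins with $\tau$ untreated states, and $Q_0(\gamma)=1$ if $\beta\alpha$ does. Otherwise they are zero. Both counts $M_d=\sum_{j\le N}Q_d(\gamma_j)$ can be computed for every unit, whichever side it is on. A unit with $D_1=d$ receives the weight

$$w=w_d(S)=\begin{cases}Q_d(\gamma_1)\,N/M_d&\text{if }M_0\ge1\text{ and }M_1\ge1,\\[2pt]0&\text{otherwise.}\end{cases}\tag{2}$$

The weight lies in $[0,L]$, vanishes unless the record is quiet, and involves no estimated quantity. The factor $N/M_d$ inverts the unit's own frequency of quiet cycles.

**Lemma 1 (Exact Balance).** *Under Assumption 4, the conditional law of $(N,\gamma_1,\dots,\gamma_N)$ given $U$ is the same for $S(0)$ and $S(1)$. Moreover,*
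$$\mathbb E_c[w_1(S(1))\mid U]=\mathbb E_c[w_0(S(0))\mid U]=\omega(U),$$
*where $\omega(U)=\mathbb P_c(M_0\ge1,\,M_1\ge1\mid U)$.*

Under Assumption 1, the mean $\bar\omega=\mathbb E_c[\omega(U)]$ equals $\mu_\pm[w]$ and so is identified.

### 4.3 Identification of the Cumulative ADTE

Let $\theta_L$ be (1) with the weight (2). If that weight has $\mu_+[w]\mu_-[w]=0$, use the indicator of a quiet record instead, so that $\theta_L$ is defined whenever Ruggieri's estimand is.

**Proposition 1 (Identification by Cycle Matching).** *Suppose that Assumptions 1–3 hold.*

*(a) If $m_0$ and $m_1$ are constant and quiet records have positive probability on both sides of the cutoff, then $\theta_L=\mathrm{ADTE}_\tau$.*

*(b) If Assumption 4 holds, $\bar\omega>0$ and $g$ is constant, then $\theta_L=\mathrm{ADTE}_\tau$, whatever the function $m_0$.*

*(c) If Assumption 4 holds and $\bar\omega>0$, then for arbitrary $g$,*
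$$\theta_L=\mathrm{ADTE}_0+\frac{\mathbb E_c[\omega(U)g(U)]}{\bar\omega},\tag{3}$$
*and, for bounded $g$, $\ |\theta_L-\mathrm{ADTE}_\tau|\le(1-\bar\omega)(\sup g-\inf g)$.*

*(d) Let Assumptions 1–4 hold for every $L$, with the same $U$, $m_d$ and $K_U$. Suppose that, almost surely, $K_U$ is irreducible and gives positive probability to a quiet record from both $x_0$ and $x_1$. Then $\theta_L\to\mathrm{ADTE}_\tau$ as $L\to\infty$, with no restriction on $m_0$ or $m_1$.*

In the order-$k$ design, the hypotheses of Ruggieri's Proposition 6 imply those of part (a), for every $k$. Thus $\theta_L$ identifies the ADTE in every population covered by that result, including those where Assumption 4 is false. Part (b) and the example of Section 3.2 show that it does so in strictly more populations.

The weights also give an exact causal interpretation to a comparison of levels, with unrestricted effects and no baseline outcome.

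**Corollary 1.** *Suppose that Assumptions 1, 2 and 4 hold, $\bar\omega>0$, and $\mathbb E_c[Y_{1+\tau}(d,0)\mid U,S(d)]=y_d(U)$ for $d=0,1$. Then*
$$\frac{\mu_+[wY_{1+\tau}]}{\mu_+[w]}-\frac{\mu_-[wY_{1+\tau}]}{\mu_-[w]}=\frac{\mathbb E_c[\omega(U)(y_1(U)-y_0(U))]}{\bar\omega}.$$

### 4.4 The Economic Content of Stable Assignment

Part (b) covers outcomes of the form
$$Y_t(d,0)=F_t(U)+d\,\{b(U)+\delta_t\}+\varepsilon_t(d),\qquad \mathbb E_c[\varepsilon_t(d)\mid S(d)]=0.$$
The functions $F_t$ and $b$ are arbitrary, and so are the effects of later treatments. Unit-specific trends and any number of interactive fixed effects are allowed.

Ruggieri's simulations violate common trends by adding a trend proportional to a district intercept from the assignment equations. If the calendar intercepts in those equations are set to zero, both violations fall under part (b). The state then records whether each of the last three years had an approval, a defeat or no referendum.

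Assumption 4 is nonetheless restrictive. It excludes calendar shifts in a type's transition probabilities, apart from periodic ones carried in the state. It also requires past vote margins to matter only through the state, which may include margin brackets. It is testable: by Lemma 1, no function of the list of cycles can have a mean that jumps at the cutoff.

## 5 Necessity of the Conditions

Consider the order-$k$ design with $\bar t=L+1$. Fix $\epsilon\in(0,1/2)$ and require every type's treatment probability, in every state, to lie in $[\epsilon,1-\epsilon]$. The data consist of all running variables, treatments and outcomes in periods $1,\dots,L+1$. The ADTE is identified in a class of populations if any two members with the same data distribution have the same ADTE.

**Proposition 2 (Limits of Identification).**

*(a) Under Assumptions 1–4 with constant $g$, $\mathrm{ADTE}_\tau$ is identified if and only if $L\ge\tau+k+1$.*

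*(b) Under Assumptions 1–4 with unrestricted $g$, it is not identified for any finite $L$.*

*(c) If $g$ is constant but $K_U$ may vary freely over time, it is not identified for any finite $L$.*

These statements concern all identification strategies, not only weighting. Cycle matching works at the shortest record for which any strategy can. The extra $k+1$ periods require treatment data only.

## 6 Feedback from Outcomes to Assignment

Assumption 3 generally fails if a transitory outcome shock prompts a later treatment. To allow this, let the state include a finite-valued outcome, or a signal such as an indicator that prices fell. The initial state $X_1(d)$ may now be random.

Suppose there are $\nu$ states and a known, strongly connected directed graph of possible transitions, in which every state has an untreated successor. Each $K_U$ is a stochastic matrix that is positive exactly on the edges. Let $a_x(K)=\sum_{y\text{ untreated}}K(x,y)$.

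**Assumption 5 (Stable Feedback).** For each $d$:

(i) For $2\le t\le1+\tau$, on the event $D_2(d)=\dots=D_{t-1}(d)=0$,
$$\mathbb P_c\big(D_t(d)=0\mid U,\Delta(d),X_1(d),\dots,X_{t-1}(d)\big)=a_{X_{t-1}(d)}(K_U).$$

(ii) Under $\mathbb P_c$, given $U,\Delta(d),X_1(d),\dots,X_{1+\tau}(d)$ and on the event that the record is quiet, $(X_t(d))_{t\ge1+\tau}$ is a Markov chain with matrix $K_U$.

Part (i) is sequential ignorability given the type, as in Blackwell and Yamauchi (2021), with no parametric form for the propensity. In this section, $m_d(U)=\mathbb E_c[\Delta(d)\mid U]$ and $g=m_1-m_0$.

**Proposition 3 (Identification with Feedback).** *Suppose that Assumptions 1, 2 and 5 hold.*

*(a) If $L\ge\tau+(\tau+1)\nu^2$, there are a known function $v$ of the record and a known polynomial $\Omega$, with $\Omega(K_U)>0$, such that*
$$\theta[v]=\mathrm{ADTE}_0+\frac{\mathbb E_c[\Omega(K_U)g(U)]}{\mathbb E_c[\Omega(K_U)]}.$$
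*In particular, $\theta[v]=\mathrm{ADTE}_\tau$ if $g$ is constant.*

*(b) If the assumptions hold for every $L$ and records of every length are observed, $\mathrm{ADTE}_\tau$ is identified with no restriction on $g$.*

Every type receives positive weight, although $v$ can be negative for individual records. I do not claim that this record length is minimal, and at that length the result is mainly of theoretical interest.

## 7 Estimation and Statistical Inference

Fix $L$ and use the weight (2). Given a random sample of $n$ units, let $\hat\mu_\pm[Z]=\sum_i\ell_{i\pm}Z_i$ be the intercept of a one-sided local linear regression of $Z$ on $R_1-c$ with bandwidth $h$. The kernel $J$ is bounded, nonnegative, supported on $[0,1]$, and positive and continuous on $(0,1)$. Let $\hat\theta$ be (1) with $\hat\mu_\pm$ in place of $\mu_\pm$.

**Assumption 6.** Near $c$, the density $f$ of $R_1$ is continuous and positive, and $(Y_1,w\Delta,w)$ has bounded conditional fourth moments. On each side, up to $c$, its conditional mean is twice continuously differentiable and its conditional covariance is continuous. Finally, $\mu_\pm[w]>0$.

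Define
$$\eta_\pm=\frac{\mu_\pm[w\Delta]}{\mu_\pm[w]},\qquad \psi_\pm=Y_1-\mu_\pm[Y_1]+\frac{w(\Delta-\eta_\pm)}{\mu_\pm[w]}.$$
Let $B_\pm$ and $\sigma^2_\pm$ be the one-sided limits of the second derivative of the conditional mean of $\psi_\pm$ and of its conditional variance. With $J_j=\int_0^1u^jJ(u)\,du$, put $J^*(u)=(J_2-J_1u)J(u)/(J_0J_2-J_1^2)$, $b_J=\int_0^1u^2J^*$ and $v_J=\int_0^1(J^*)^2$.

**Proposition 4 (Asymptotic Distribution).** *Under Assumption 6, if $nh\to\infty$ and $nh^5=O(1)$, then*
$$\sqrt{nh}\,\Big(\hat\theta-\theta_L-\tfrac12h^2b_J(B_+-B_-)\Big)\xrightarrow{d}\mathcal N(0,V),\qquad V=\frac{v_J(\sigma_+^2+\sigma_-^2)}{f(c)}.$$
*Moreover, $nh\sum_i(\ell_{i+}^2\hat\psi_{i+}^2+\ell_{i-}^2\hat\psi_{i-}^2)\xrightarrow{p}V$, where $\hat\psi_{i\pm}$ replaces each limit in $\psi_{i\pm}$ by its estimate.*

The estimator therefore attains the static RD rate $n^{-2/5}$. The usual confidence interval is valid when $V>0$ and $nh^5\to0$. Because (2) discards some quiet records, the variance can exceed that of Ruggieri's estimator, particularly when treatments are rare and the record is short.

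## 8 Conclusion

Treatments assigned after the outcome is measured reveal how units were selected into the comparison groups of a dynamic RD design. When assignment is stable, matching cycles across the cutoff balances all persistent heterogeneity, so common trends are needed only for the treatment effect. When assignment is not stable but local common trends holds, the same estimand remains valid. An open question is how much structured calendar variation in assignment is compatible with exact identification.

## Proofs

### Lemma 1

Condition on $U$. For a passage, let $P(\cdot)$ be the product of its transition probabilities, starting from $x_1$ for an outward passage and from $x_0$ for a return passage. For $\gamma=(\alpha,\beta)$, put $P(\gamma)=P(\alpha)P(\beta)$ and let $|\gamma|$ be its total length.

Take any list $\gamma_1,\dots,\gamma_j$ of total length $l\le L$. By the Markov property, the probability that $S(d)$ completes exactly these cycles, in this order, is

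$$\prod_{i=1}^jP(\gamma_i)\cdot\Big(1-\sum_{\gamma:\,|\gamma|\le L-l}P(\gamma)\Big).\tag{4}$$

The product is the probability of traversing the listed cycles, after which the chain is back at $x_d$. The last factor is the probability of completing no further cycle in the remaining $L-l$ steps. Expression (4) does not involve $d$, which proves the first claim.

Expression (4) is also invariant to permutations of the list, as are $M_0$ and $M_1$. For $j\ge1$, let $E_j=\{N=j,\,M_0\ge1,\,M_1\ge1\}$. Then
$$\mathbb E_c\big[w_d\,\mathbb I[E_j]\mid U\big]=\mathbb E_c\Big[\frac1j\sum_{i=1}^jQ_d(\gamma_i)\,\frac{j}{M_d}\,\mathbb I[E_j]\ \Big|\ U\Big]=\mathbb P_c(E_j\mid U).$$
Summing over $j$ gives the second claim. ∎

### Proposition 1 and Corollary 1

Write $\mu_1=\mu_+$ and $\mu_0=\mu_-$. On side $d$, the observed record is $S(d)$ and the observed outcome is $Y_t^*(d)$. Applying Assumptions 1 and 2 with $t=1$ and summing over the finitely many records gives $\mu_d[Y_1]=\mathbb E_c[Y_1(d,0)]$. The first contrast in (1) is therefore $\mathrm{ADTE}_0$.

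Let $z$ be any function of the record that vanishes off quiet records. The same assumptions give

$$\mu_d[z]=\mathbb E_c[z(S(d))],\qquad \mu_d[z\Delta]=\mathbb E_c[z(S(d))\Delta(d)].\tag{5}$$

By Assumption 3, the last expectation equals $\mathbb E_c[z(S(d))m_d(U)]$. That assumption also gives $\mathbb E_c[\Delta(d)]=\mathbb E_c[m_d(U)]$, so that

$$\mathrm{ADTE}_\tau=\mathrm{ADTE}_0+\mathbb E_c[g(U)].\tag{6}$$

*Part (a).* If $m_d$ is constant, then $\mu_d[z\Delta]/\mu_d[z]=m_d$ whenever the denominator is nonzero. This applies to whichever weight defines $\theta_L$, and (6) gives the result.

*Parts (b) and (c).* By (5) and Lemma 1, $\mu_d[w]=\bar\omega$ and $\mu_d[w\Delta]=\mathbb E_c[\omega\,m_d]$. Substitution in (1) gives (3), and part (b) follows from (6). If $\bar\omega=1$, then $\omega=1$ almost surely and $\theta_L=\mathrm{ADTE}_\tau$. Otherwise,
$$\theta_L-\mathrm{ADTE}_\tau=(1-\bar\omega)\left(\frac{\mathbb E_c[\omega g]}{\bar\omega}-\frac{\mathbb E_c[(1-\omega)g]}{1-\bar\omega}\right).$$
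Since $0\le\omega\le1$, both ratios are convex averages of $g$. This proves the bound.

*Part (d).* Given $U$, a finite irreducible chain completes infinitely many cycles, and they are independent and identically distributed. Every cycle contains the treated state $x_1$. Hence $S(d)$ is quiet exactly when the first cycle has $Q_d=1$, and this event has positive probability. Almost surely, some cycle has $Q_0=1$ and some cycle has $Q_1=1$. Thus $\omega(U)\uparrow1$ as $L\to\infty$. Dominated convergence in (3), together with (6), completes the proof.

*Corollary 1.* Equation (5) also holds with $Y_{1+\tau}$ and $Y_{1+\tau}(d,0)$ in place of $\Delta$ and $\Delta(d)$. Lemma 1 then gives $\mu_d[wY_{1+\tau}]=\mathbb E_c[\omega\,y_d]$. ∎

### Proposition 2

*Sufficiency in (a).* Consider the cycle whose outward passage consists of $k$ untreated periods and whose return passage consists of $\tau$ untreated periods and one treatment. It has length $\tau+k+1$, positive probability, and $Q_0=Q_1=1$. So $\bar\omega>0$ when $L\ge\tau+k+1$, and Proposition 1(b) applies.

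*A family of observationally equivalent populations.* The negative claims use a projection argument in the spirit of Bonhomme (2012). Let $U$ be the vector of treatment probabilities, one for each state, or one for each state and date in part (c). Let $U$ be uniform on the cube with sides $[\epsilon,1-\epsilon]$. Let $\mathcal V_d$ be the span of the polynomials $\mathbb P(S(d)=s\mid U)$ over quiet records $s$. Polynomials that agree on the cube agree everywhere.

Suppose that polynomials $e_0,e_1$ satisfy

$$\mathbb E[e_d(U)F(U)]=0\quad\text{for all }F\in\mathcal V_d,\ d=0,1.\tag{7}$$

For small $|b|$, construct a population as follows. Given $U$, draw $S(0),S(1),\Delta(0),\Delta(1)$ independently, with $\Delta(d)\in\{-1,1\}$ of mean $m_d(U)=b\,e_d(U)$. Set $Y_{1+\tau}(d_1,d_2,\dots)=\Delta(d_1)$ if $d_2=\dots=d_{1+\tau}=0$, and set all other potential outcomes to zero. Let $R_1$ be uniform on $[c-1,c+1]$ and independent of these variables. For $t\ge2$, let $R_t=c+(2D_t-1)\xi_t$ with independent $\xi_t$ uniform on $(0,1)$.

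Assumptions 1–3 hold, as does the relevant assumption on assignment. By (7), $Y_{1+\tau}$ equals $\pm1$ with equal probability given any quiet record. All other observed outcomes are zero. The data distribution therefore does not depend on $b$, while $\mathrm{ADTE}_\tau=b\,\mathbb E[e_1-e_0]$.

*Part (b).* Let $q$ be the probability of no treatment after $x_1$. Every element of $\mathcal V_1$ is divisible by $q$, so $1\notin\mathcal V_1$. Take $e_0=0$, and let $e_1$ be the residual from the $L^2$ projection of $1$ on $\mathcal V_1$. Then (7) holds and $\mathbb E[e_1]=\mathbb E[e_1^2]>0$.

*Reduction for (a) and (c).* Suppose that $\mathcal V_0\cap\mathcal V_1=\{0\}$. Then $F_0+F_1\mapsto\mathbb E[F_1]$ is a well-defined linear functional on the finite-dimensional space $\mathcal V_0\oplus\mathcal V_1$. Let $e$ be its Riesz representer. The polynomials $e_0=-e$ and $e_1=1-e$ satisfy (7) and give $g\equiv b$. Identification therefore fails even with constant $g$. It remains to show that the intersection is trivial.

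*Part (c).* Let $p_2$ be the probability of treatment in period 2 after $x_0$. Elements of $\mathcal V_0$ are divisible by $1-p_2$, while elements of $\mathcal V_1$ do not involve $p_2$. Only zero lies in both.

*Necessity in (a).* Let $L\le\tau+k$, let $p$ be the probability of treatment after $x_0$, and take $F\in\mathcal V_0\cap\mathcal V_1$.

- Since $F\in\mathcal V_0$, it is divisible by $(1-p)^\tau$.
- At $p=0$, a chain started at $x_0$ stays there, so $F|_{p=0}$ is constant. Since $F\in\mathcal V_1$ vanishes at $q=0$, this constant is zero. Hence $p(1-p)^\tau$ divides $F$.
- A chain started at $x_1$ needs at least $k$ steps to reach $x_0$. Elements of $\mathcal V_1$ therefore have degree at most $\max\{L-k,0\}\le\tau$ in $p$.

A multiple of $p(1-p)^\tau$ with degree at most $\tau$ in $p$ is zero. ∎

### Proposition 3

The weight of a walk in the transition graph is the product of the entries of $K$ along it. Let $\mathcal C$ be the algebra generated by constants and the weights of closed walks. Fix a closed walk that visits every state and has length at most $\nu^2$. Let $H$ be its weight.

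*Step 1: unbiased estimation from any state.* Let $C\in\mathcal C$ have degree at most $j$, and let $x$ be any state. I claim that some known function of the first $\nu^2+j$ transitions from $x$ has expectation $H(K)C(K)$ for every $K$.

By linearity, it suffices to treat a product $C$ of closed-walk weights. The edges in $HC$, counted with multiplicity, form a connected directed multigraph that contains $x$ and has equal in-degree and out-degree at each vertex. It has an Euler circuit starting at $x$. The indicator that the chain begins with this circuit has expectation $HC$.

*Step 2: transition probabilities as ratios in $\mathcal C$.* Let $T_x=\det(I-K^{(x)})$, where $K^{(x)}$ omits row and column $x$. By irreducibility, $K^{(x)}$ has spectral radius below one, so $T_x>0$. For any matrix $A$, the Leibniz formula writes $\det(I-A)$ as a signed sum of products of weights of disjoint closed walks. Thus $T_x\in\mathcal C$, with degree at most $\nu$.

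The next identity is familiar from the Markov chain tree theorem. For a set $G$ of states, obtain $K'$ from $K$ by setting $K(x,y)=0$ for $y\in G$. All row sums of $I-K'$ are zero except that of row $x$, which is $\sum_{y\in G}K(x,y)$. Add the other columns to column $x$ and expand along it. For stochastic $K$, this gives

$$T_x\sum_{y\in G}K(x,y)=\det(I-K').$$

The right side belongs to $\mathcal C$ and has degree at most $\nu$. In particular, $A_x=a_xT_x$ and $\kappa_{xy}=K(x,y)T_x$ are represented by such elements of $\mathcal C$.

*Step 3: the weights.* Put $\Omega=H\prod_xA_x^\tau$, which is positive at $K_U$. Let $n_x\le\tau$ count the visits to $x$ among $X_1,\dots,X_\tau$. For $C\in\mathcal C$, define $v_C=0$ on records that are not quiet. On quiet records, let $v_C$ be the function from Step 1, applied to the transitions from $X_{1+\tau}$ onward, with expectation

$$H\,C\prod_xA_x^{\tau-n_x}T_x^{n_x}=\frac{\Omega\,C}{\prod_{t=1}^{\tau}a_{X_t}}.$$

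This requires at most $\tau+\nu^2+\tau\nu^2+\deg C$ recorded transitions. By Assumption 5(ii),

$$\mathbb E_c\big[v_C(S(d))\mid U,\Delta(d),X_1(d),\dots,X_{1+\tau}(d)\big]=\Omega\,C\prod_{t=1}^{\tau}\frac{\mathbb I[D_{t+1}(d)=0]}{a_{X_t(d)}},$$

with all polynomials evaluated at $K_U$. Applying Assumption 5(i) to the factors in reverse order gives $\mathbb E_c[v_C(S(d))\mid U,\Delta(d)]=\Omega C$. Equation (5), which uses only Assumptions 1 and 2, now yields

$$\mu_d[v_C]=\mathbb E_c[\Omega C],\qquad\mu_d[v_C\Delta]=\mathbb E_c[\Omega\,C\,m_d].\tag{8}$$

Equation (6) holds by the definition of $m_d$. Taking $C=1$ and $v=v_1$ proves part (a).

*Step 4: part (b).* Every polynomial in the bounded array $\kappa=(\kappa_{xy})$ is represented in $\mathcal C$. So (8) identifies all moments of the finite signed measure $\Lambda_d(\cdot)=\mathbb E_c[\Omega\,m_d\,\mathbb I[\kappa\in\cdot\,]]$. By the Stone–Weierstrass theorem, these moments determine $\Lambda_d$. Normalizing the rows of $\kappa$ recovers $K_U$, so $\Omega$ is a known positive function of $\kappa$. Hence $\mathbb E_c[m_d]=\int\Omega^{-1}d\Lambda_d$ is identified, and (6) gives the ADTE. ∎

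### Proposition 4

I use the standard boundary result for local linear regression (Fan and Gijbels 1996; Hahn, Todd and van der Klaauw 2001). Let $Z$ satisfy the moment and smoothness conditions of Assumption 6, and let $B_Z$ and $\sigma_Z^2$ be its one-sided second derivative and variance limits. Under the stated bandwidth conditions,
$$\sqrt{nh}\,\big(\hat\mu_\pm[Z]-\mu_\pm[Z]-\tfrac12h^2b_JB_Z\big)\xrightarrow{d}\mathcal N\big(0,v_J\sigma_Z^2/f(c)\big),$$
jointly and independently across the two sides. Also, $nh\sum_i\ell_{i\pm}^2\xrightarrow{p}v_J/f(c)$ and $\max_i|\ell_{i\pm}|=O_p(1/(nh))$.

By linearity,
$$\frac{\hat\mu_\pm[w\Delta]}{\hat\mu_\pm[w]}-\eta_\pm=\frac{\hat\mu_\pm[w(\Delta-\eta_\pm)]}{\hat\mu_\pm[w]}.$$
The numerator is $O_p((nh)^{-1/2})$ because its population limit is zero. The denominator converges to $\mu_\pm[w]>0$. Since local linear regression reproduces constants,
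$$\hat\theta-\theta_L=\hat\mu_+[\psi_+]-\hat\mu_-[\psi_-]+o_p((nh)^{-1/2}).$$
Applying the boundary result to $\psi_\pm$, for which $\mu_\pm[\psi_\pm]=0$, proves the first claim.

For the second, let $Z$ be a product of two entries of $(1,Y_1,w\Delta,w)$. Given the running variables, $nh\sum_i\ell_{i\pm}^2Z_i$ has mean converging in probability to $v_J\mu_\pm[Z]/f(c)$ and variance $O_p(1/(nh))$. Each $\hat\psi_{i\pm}^2$ is a linear combination of such products with consistently estimated coefficients. The variance estimator therefore converges to $V$. ∎
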